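# Sampling Data and Coordinates Together: Tight Complexity Bounds and a Separation Between Quadratic and Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly stochastic methods for regularized empirical risk minimization (R-ERM) sample both a training example and a block of coordinates. We determine, up to logarithmic factors, how much this can save. Suppose there are $n$ losses and $m$ blocks. Let $T$, $S$ and $L$ be the block, restricted and global Lipschitz constants of the loss gradients, and let $\mu$ be the strong convexity.

For quadratic problems, the optimal number of data passes is $\tilde\Theta(1+\sqrt{\min\{T,S/\sqrt n,L/n\}/\mu})$. We give an algorithm that attains this bound and has optimal dependence on the delay. It improves on the better of accelerated coordinate descent and accelerated SVRG by up to $n^{1/4}$. Its cost contains a factor $\log d$, where $d$ is the dimension, and this factor cannot be removed.

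For general smooth convex losses, the optimal number of passes is $\tilde\Theta(1+\sqrt{\min\{T,L/n\}/\mu})$, already in quasi-polynomial dimension. Quadratics are therefore polynomially easier than general convex losses in this model. All lower bounds hold for arbitrary randomized algorithms.

## 1 Introduction

We study the R-ERM problem
$$\min_{x\in\mathbb R^d}P(x)=F(x)+R(x),\qquad F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
whose coordinates are divided into $m$ blocks. The losses $f_i$ are smooth and convex, and $R$ is separable across blocks.

Variance-reduced methods save work by sampling $i$, and coordinate methods save work by sampling a block $j$. ProxSVRCD (Zhao et al. 2014) does both, so its unit of work is one partial gradient $\nabla_jf_i$. Meng et al. (2016) parallelized it asynchronously and argued that small blocks make it tolerate delays even on dense data. However, their theorem requires a mini-batch of size $L/T$, which cancels the benefit of the smaller block constant $T$. The total work is the same as that of ProxSVRG.

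This leaves two questions. Can any doubly stochastic algorithm do less work than both of its singly stochastic parents? How much delay can an optimal algorithm tolerate?

The answers involve a third constant, $S$, which bounds the change of the whole gradient when one block moves. This is the constant needed in the delay estimate of Meng et al., where it is identified with $T$. Define
$$\Lambda_1=\min\{T,\ L/n\},\qquad \Lambda_2=\min\{T,\ S/\sqrt n,\ L/n\}.$$
Let $L_F$ be the smoothness of $F$ and $\tau$ the delay. We prove the following.

1. Quadratic problems have complexity $\tilde\Theta(nm+nm\sqrt{\Lambda_2/\mu}+\tau\sqrt{L_F/\mu})$ (Theorems 4.1 and 4.2). The term $S/\sqrt n$ is attained by sampling examples and blocks together.
2. For general convex losses, $\Lambda_2$ must be replaced by $\Lambda_1$ (Theorem 4.3). In the worst case, no algorithm improves on the better parent by more than logarithmic factors.
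3. The gain on quadratics disappears in exponential dimension (Theorem 4.4). Hence no dimension-free analysis can establish it.

Section 2 reviews earlier work, and Section 3 gives the model and the algorithm. Section 4 states the results, Section 5 illustrates the separation, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Background

### 2.1 Singly Stochastic Algorithms

We use two known results. Both assume that $R$ is $\mu$-strongly convex and reduce the expected objective gap by a factor $\epsilon'$.

- Katyusha with mini-batch size $b\le n$ uses $O((n+b\sqrt{L_F/\mu}+\sqrt{nL/\mu})\log\frac1{\epsilon'})$ gradients $\nabla f_i$ (Allen-Zhu 2018, Section 5).
- For block separable $R$ and $\mu\le T$, APCG uses $O(m\sqrt{T/\mu}\log\frac1{\epsilon'})$ partial gradients $\nabla_jF$ (Lin, Lu and Xiao 2015).

The better of the two takes $\tilde O(1+\sqrt{\Lambda_1/\mu})$ passes, where a pass is $nm$ evaluations of $\nabla_jf_i$.

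### 2.2 Doubly Stochastic and Asynchronous Algorithms

Other doubly stochastic methods include those of Konečný, Qu and Richtárik (2017), Hanzely and Richtárik (2019), and Xiao et al. (2019). The restricted constant $S$ is standard in asynchronous coordinate descent (Liu and Wright 2015; Cheung, Cole and Tao 2018). Pedregosa, Leblond and Lacoste-Julien (2017) and Stich, Mohtashami and Jaggi (2021) relate delay tolerance to sparsity. The exponent $n^{3/4}$ in our bound is known for sums of non-convex functions, with $L$ in place of $S$ (Shalev-Shwartz 2016).

### 2.3 Existing Lower Bounds

Lan and Zhou (2018) treat each kind of sampling separately, under a span assumption. Woodworth and Srebro (2016) treat all randomized finite-sum algorithms, using non-quadratic losses with small insensitive zones. For a single quadratic, randomized lower bounds are due to Braverman et al. (2020) and, in tight form, Dereziński, Epperly and Meyer (2026). With full gradients, quadratics are thus already worst-case in polynomial dimension.

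Our proofs borrow Gaussian conditioning and orthogonalization from the message passing literature (Bolthausen 2014; Montanari and Wu 2022). Rossetti, Nazer and Reeves (2024) studied partial update schedules in that setting. Our random rotation argument is related to the block Krylov reduction of Chewi et al. (2024).

## 3 An Accelerated Doubly Stochastic Algorithm

A *query* $(i,j,x)$ returns $f_i(x)$ and $\nabla_jf_i(x)=U_j\nabla f_i(x)$, where $U_j$ projects onto block $j$. With delay $\tau$, the answer to query $t$ can be used from query $t+\tau+1$ on. After $Q$ queries, the output $\hat x$ is subject to the same rule as query $Q+1$. The regularizer and the constants are known. Randomization and all other computation are free.

Suppose that each $f_i$ is quadratic with Hessian $H_i$, and that $R(x)=\frac\mu2\|x\|^2$. Put $H=\frac1n\sum_iH_i$. Draw $i$ and $j$ uniformly and independently, and estimate $H$ as follows.

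| Term attaining $\Lambda_2$ | Unbiased estimate $\hat H$ | Cost $c$ |
|---|---|---|
| $S/\sqrt n$ | $mU_jH_i$ | $1$ |
| $T$ | $mU_jH$ | $n$ |
| $L/n$ | $H_i$ | $m$ |

A product $\hat Hv$ takes $2c$ queries, because $U_jH_iv=\nabla_jf_i(\tilde x+v)-\nabla_jf_i(\tilde x)$.

Both loops of the algorithm use Nesterov's step. Given a pair $(x,z)$, a parameter $\theta$, and a direction $g$ evaluated at $y$, this step is
$$y=\frac{x+\theta z}{1+\theta},\qquad x^+=y-g,\qquad z^+=(1-\theta)z+\theta y-\frac g\theta.\tag{2}$$
The nesting follows the accelerated proximal point scheme of Lin, Mairal and Harchaoui (2015).

**Algorithm 1.** Set
$$\gamma=\max\{\Lambda_2,\mu\},\quad \alpha=\frac1{2(L_F+\mu+\gamma)},\quad \theta=\sqrt{\alpha\gamma},\quad \vartheta=\sqrt{\frac{\mu}{6(\mu+\gamma)}},$$
and $K=\lceil3/\theta\rceil$, $B=\lceil1280\,\theta nm/c\rceil$. Start from $(x,z)=(0,0)$ and repeat the following stage.

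1. *Full gradient.* Put $\tilde x=(x+\vartheta z)/(1+\vartheta)$ and compute $\nabla P(\tilde x)$.
2. *Inner loop.* Start a second pair at $(0,0)$. Apply $K$ steps (2) to it, with parameter $\theta$ and
$$g=\alpha\big(\nabla P(\tilde x)+(\mu+\gamma)y+\bar Hy\big).$$
In each step, $\bar H$ is the average of $B$ fresh independent copies of $\hat H$. Let $v$ be the first entry of the final pair.
3. *Outer update.* Apply (2) to $(x,z)$, with parameter $\vartheta$ and $g=-v/3$.

The output is $x$. The queries within a step run in parallel, and the master waits for their answers. We charge $\tau$ idle queries for each wait.

## 4 Complexity Analysis

**Assumption 1** (Convexity). Each $f_i$ is convex. The regularizer $R$ is proper, closed, block separable and $\mu$-strongly convex.

**Assumption 2** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz, and $\nabla F$ is $L_F$-Lipschitz. For every $h$ supported on block $j$,
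$$\|\nabla_jf_i(x+h)-\nabla_jf_i(x)\|\le T\|h\|,\qquad \|\nabla f_i(x+h)-\nabla f_i(x)\|\le S\|h\|.$$

Throughout, $\mu\le\min\{T,L_F\}$ and
$$T\le S\le L\le\min\{mT,\sqrt m\,S\},\qquad L/n\le L_F\le L.\tag{3}$$
The smallest valid constants of any instance satisfy (3). Sparsity enters through $L_F$: if each coordinate occurs in at most a fraction $\Delta$ of the losses, then $F$ is $\Delta L$-smooth.

Fix $0<\epsilon\le1/100$. An algorithm *solves* an instance if $\|\hat x-x^*\|^2\le\epsilon\|x^*\|^2$ with probability at least $1/2$. Let $Q_{\rm conv}(d)$ be the smallest query budget that solves all instances of dimension at most $d$. Define $Q_{\rm quad}(d)$ in the same way for quadratic losses and $R=\frac\mu2\|\cdot\|^2$. Constants in $O$ and $\Omega$ are absolute.

### 4.1 Quadratic Losses

**Theorem 4.1.** Algorithm 1 achieves
$$Q_{\rm quad}(d)=O\left(\Big(nm+nm\sqrt{\Lambda_2/\mu}+\tau\sqrt{L_F/\mu}\Big)\log\frac{dL_F}{\mu\epsilon}\right).$$

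**Proof sketch.** *Step 1.* We measure a random error $v$ by $\|\mathbb Evv^\top\|$ instead of $\mathbb E\|v\|^2$. The latter is governed by $\mathbb E\hat H^\top\hat H$, which involves $L$. The former is governed by $\mathbb E\hat H\hat H^\top$, which is at most $mS^2I$ for the doubly stochastic estimate.

*Step 2.* This covariance bound commutes with $H$, so both loops reduce to scalar recursions.

*Step 3.* We return to the Euclidean norm once, at the end, losing a factor $d$.

**Theorem 4.2.** If $d$ exceeds a fixed polynomial in $n,m,\tau,L/\mu$ and $1/\epsilon$, then
$$Q_{\rm quad}(d)=\Omega\left(nm+\Big(nm\sqrt{\Lambda_2/\mu}+\tau\sqrt{L_F/\mu}\Big)\log\frac1\epsilon\right).$$

**Proof sketch.** The instance is ridge regression with a square Gaussian design. Following the algorithm's queries, we expand the solution in Gaussian vectors that are revealed one at a time. The output is almost orthogonal to those not yet revealed. Their total weight obeys a scalar recursion, which we bound for every query order.

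**Remark.** When $\Lambda_2\ge\mu$, the optimal work can be maintained up to delay $nm\sqrt{\Lambda_2/L_F}$ and no further, ignoring logarithms. If $\Lambda_2=S/\sqrt n$, the work is $\tilde\Theta(mn^{3/4}\sqrt{S/\mu})$. The tolerated delay is then at least $(nm)^{3/4}$, with no sparsity assumption.

### 4.2 General Convex Losses and the Role of Dimension

**Theorem 4.3.** There is an absolute constant $C$ such that, if $\log d\ge C\log(2nm)\log(2L/\mu)$, then
$$Q_{\rm conv}(d)=\Omega\big(nm\sqrt{\Lambda_1/\mu}\big).$$
This holds already for $\tau=0$ and $R=\frac\mu2\|\cdot\|^2$.

**Theorem 4.4.** For every integer $k$ with $12\le k\le\frac16\sqrt{\Lambda_1/\mu}$, there is $d=(2nm)^{O(k)}$ with $Q_{\rm quad}(d)>knm/12$.

**Proof sketch.** *Step 1.* We build a quadratic on a tree whose nodes are words in the letters $(i,j)$. A node can be discovered only if it is a subsequence of the query sequence. Counting subsequences gives Theorem 4.4.

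*Step 2.* For Theorem 4.3 we connect trees of logarithmic depth in series. The connections are slightly non-quadratic, and transmit nothing until enough leaves have been discovered.

**Corollary 4.5.** Suppose $d$ meets the requirements of Theorems 4.2 and 4.3. Up to a factor $O(\log\frac{dL}{\mu\epsilon})$,
$$Q_{\rm quad}\asymp nm+nm\sqrt{\Lambda_2/\mu}+\tau\sqrt{L_F/\mu}.$$
If $\tau=0$ or $L\le nT$, the same formula holds for $Q_{\rm conv}$ with $\Lambda_1$ in place of $\Lambda_2$.

*Proof.* Only the upper bound on $Q_{\rm conv}$ remains. One proximal gradient step from $0$ has gap at most $\frac{L_F}2\|x^*\|^2$. From there, apply Section 2.1 with $\epsilon'=\mu\epsilon/(2L_F)$, followed by strong convexity and Markov's inequality. When $L\le nT$, use Katyusha with $b=\min\{n,\lceil(\tau+1)/m\rceil\}$ and wait after each batch. If $b<n$, waiting at most doubles the cost. If $b=n$, there are $O(\sqrt{L_F/\mu}\log\frac1{\epsilon'})$ batches, each costing $O(\tau+m)$. ∎

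## 5 An Example

Take $m=n^2$, $T=S=L_F=1$, $L=n$, $\mu=n^{-1/2}$, $\tau=0$ and $\epsilon=1/100$. The theorems give these numbers of passes.

| Losses | Dimension | Passes |
|---|---|---|
| Quadratic | $n^{O(\log n)}$ | $O(\log^2n)$ |
| Convex | $n^{C'\log n}$, for a large constant $C'$ | $\Omega(n^{1/4})$ |
| Quadratic | any $d\ge n^{C'}$ | $O(\log d)$ and $\Omega(\min\{n^{1/4},\log d/\log n\})$ |

The first two rows give the separation. The dimension there far exceeds the query budget, so finite termination on quadratics plays no part. The last row shows that the factor $\log d$ is sharp here up to $\log n$, until the singly stochastic bound takes over.

## 6 Conclusion

In terms of the constants $T,S,L$, sampling data and coordinates together saves a polynomial factor on quadratics and at most logarithms on general convex losses. Our upper bound allows blocks of any size, but our lower bounds use large blocks. We also leave open quadratic losses with a non-smooth regularizer, and the delay dependence for convex losses when $L>nT$.

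## Appendices

Auxiliary notation is local to each appendix. We write $M=nm$.

### A. Proof of Theorem 4.1

Let $G=H+(\mu+\gamma)I$. Put $W=G^{1/2}$ if $\hat H=mU_jH$, and $W=I$ otherwise. For a random vector $v$, define
$$\|v\|_w^2=\big\|\mathbb E[Wvv^\top W]\big\|.$$
Then $\|\phi(H)v\|_w\le\|\phi(H)\|\,\|v\|_w$ for every function $\phi$, and $\mathbb E\|Wv\|^2\le d\|v\|_w^2$. Lim and Weare (2017) use a similar norm. Tracking covariances in the semidefinite order is familiar from Bach and Moulines (2013).

**Lemma A.1.** If $v$ is independent of $\hat H$, then
$$\mathbb E[W\hat Hvv^\top\hat H^\top W]\preceq\frac{M\gamma}c\|v\|_w^2\,G.$$

*Proof.* Normalize $\|v\|_w=1$, so that $\mathbb Evv^\top\preceq W^{-2}$. In the three cases of the table, the left side is at most, respectively,
$$\frac mn\sum_{i,j}U_jH_i^2U_j\preceq mS^2I\preceq M\gamma^2I\preceq M\gamma G,$$
$$mW\Big(\sum_jU_jHG^{-1}HU_j\Big)W\preceq mW\Big(\sum_jU_jHU_j\Big)W\preceq mTG\preceq m\gamma G,$$
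$$\frac1n\sum_iH_i^2\preceq LH\preceq n\gamma G.\qquad∎$$

**Scalar recursion.** Run (2) on scalars with $g=hy$, where $\theta^2\le h\le1/2$, and let $V=hx^2+\theta^2z^2$. Put $u=(1-\theta)z+\theta y$, so that $\theta u=y-(1-\theta)x$. Expanding gives
$$V^+=h(1-h)^2y^2+\theta^2u^2-2hy\big(y-(1-\theta)x\big)+h^2y^2.$$
Using $u^2\le(1-\theta)z^2+\theta y^2$ and $2xy\le x^2+y^2$, we get
$$V^+\le(1-\theta)V-\theta(h-\theta^2)y^2-(1-h)h^2y^2\le(1-\theta)V-\tfrac12(hy)^2.$$
Also $hx^2\le V$ and $hy^2\le(1+h)V\le2V$.

Let $a_k(h),a'_k(h)$ be the values of $x_k,y_k$ from the start $(1,1)$, where $V_0\le2h$. Let $b_k(h),b'_k(h)$ be their values from the start $(-1,-1/\theta)$, where $V_0\le2$. The inequalities above give
$$a_k^2\le2(1-\theta)^k,\qquad a_k'^2,\ hb_k^2,\ hb_k'^2\le4(1-\theta)^k,\qquad \sum_{k\ge0}\frac{(hb_k')^2}{(1-\theta)^{k+1}}\le4.\tag{4}$$

Now let $\Phi$ be symmetric with spectrum in $[\theta^2,1/2]$. Run (2) from $(0,0)$ with $g_k=\Phi(y_k-\bar x)+\xi_k$. By linearity,
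$$x_k=(I-a_k(\Phi))\bar x+\sum_{l<k}b_{k-1-l}(\Phi)\xi_l.\tag{5}$$
The same formula with primes holds for $y_k$. In both uses below, the $\xi_l$ are martingale differences and $\bar x$ is determined before them. The second-moment matrices of the terms in (5) therefore add.

**Inner loop.** Here $\Phi=\alpha G$, $\bar x=v^*:=-G^{-1}\nabla P(\tilde x)$, and $\xi_l=\alpha(\bar H-H)y_l$. Lemma A.1 gives
$$\mathbb E[W\xi_l\xi_l^\top W]\preceq\frac{\alpha^2M\gamma}{cB}\|y_l\|_w^2\,G\preceq\frac\theta{1280}\|y_l\|_w^2\,\Phi.$$
By (4), the noise sum in (5), with or without primes, has squared $w$-norm at most $\frac1{320}\max_{l<k}\|y_l\|_w^2$. Since $|1-a'_k|\le3$, induction gives $\|y_k\|_w^2\le10\|v^*\|_w^2$. Hence
$$v=(I-a_K(\alpha G))v^*+\zeta,\qquad \|\zeta\|_w^2\le\tfrac1{32}\|v^*\|_w^2.$$
The vector $\zeta$ has mean zero given the start of the stage, and $\|a_K(\alpha G)\|\le\sqrt{2e^{-3}}<1/2$.

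**Outer loop.** At stage $s$ the direction is $\Psi(y_s-x^*)+\xi_s$, where $\xi_s=-\zeta/3$ and
$$\Psi=\tfrac13\big(I-a_K(\alpha G)\big)G^{-1}(H+\mu I).$$
This is a function of $H$ with spectrum in $[\vartheta^2,1/2]$. Let $t_s=\|\Psi(y_s-x^*)\|_w^2$ and $E=\|Wx^*\|^2$. Then $\|v^*\|_w^2\le36t_s$, so $\|\xi_s\|_w^2\le t_s/8$.

Apply (4) and (5) with parameter $\vartheta$. If $t_l\le2(1-\vartheta)^lE$ for all $l<s$, then
$$t_s\le\max_h\Big[(ha'_s)^2+\tfrac14\sum_{l<s}(hb'_{s-1-l})^2(1-\vartheta)^l\Big]E\le2(1-\vartheta)^sE.$$
So this bound holds for every $s$. A second application of (4) and (5) gives
$$\|x_s-x^*\|_w^2\le(2+2s/\vartheta^2)(1-\vartheta)^sE.$$
The condition number of $W^2$ is at most $2L_F/\mu$, and $\gamma\le L_F$. Thus $O(\sqrt{\gamma/\mu}\log\frac{dL_F}{\mu\epsilon})$ stages give $\mathbb E\|x_s-x^*\|^2\le\frac\epsilon2\|x^*\|^2$. Markov's inequality shows that the instance is solved.

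**Cost.** A stage uses at most $M+2cBK+(K+1)\tau$ queries, where $K=O(\sqrt{L_F/\gamma})$. By (3), $K$ is $O(M^{1/4})$, $O(\sqrt m)$ and $O(\sqrt n)$ in the three cases, so $cK=O(M)$. A stage therefore costs $O(M+\tau\sqrt{L_F/\gamma})$. ∎

### B. Proof of Theorem 4.2

Let $A\in\mathbb R^{D\times D}$ and $b\in\mathbb R^D$ have independent $N(0,1/D)$ entries, with $M$ dividing $D$. Split the rows into $n$ equal groups and the columns into $m$ equal groups. For $e=(i,j)$, the *tile* $A_e$ is the corresponding submatrix, padded with zeros. Let
$$x^*=(A^\top A+\lambda I)^{-1}A^\top b,\qquad s=\sqrt\lambda=1/q-q,\quad 0<q<1.$$

Consider a randomized method that knows $b$ and runs for $K$ rounds. In round $k$ it obtains $Ax$ for at most $p$ vectors $x$. It then chooses a tile $e_k$ and obtains $A_{e_k}^\top y$ for at most $p$ vectors $y$.

**Proposition B.1.** Let $r=\max\{q^{8K/(M+1)},\,1-K/M\}$ and $0<\xi<1$. If $D$ exceeds a fixed polynomial in $M,p,K,\lambda,1/\lambda,1/\xi$, then with probability at least $1-\xi$,
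$$\|\hat x-x^*\|\ge(\sqrt r-\xi)\|x^*\|.$$

*Proof.* **Step 1: weights.** Append rounds $K+1,\dots,N$, in which the method does nothing. Call $e$ *active* in round $k$ if $k\le K$ and $e=e_k$, or if $k>K$. Let $\ell_k(e)$ be its last active round up to $k$, or $0$ if there is none. Set $\omega_0=1$ and, for $k\ge1$,
$$\sigma_{k,e}^2=\frac{\mathbf 1\{e\text{ active in round }k\}}n\sum_{l=\ell_{k-1}(e)}^{k-1}\omega_l,\qquad \rho_{k,j}^2=\frac{q^2}m\sum_i\sigma_{k,(i,j)}^2,\qquad \omega_k=q^2\sum_j\rho_{k,j}^2.$$
Put $Z=1/(1-q^4)$ and $t_k=Z-\sum_{l=0}^k\omega_l$, so that $t_{-1}=Z$ and $t_0=q^4Z$. Summing the definition of $\omega_k$ gives
$$t_k=\frac{q^4}M\sum_et_{\ell_k(e)-1}.\tag{6}$$
Thus $t_k>0$ for all $k$, and $t_k=q^4t_{k-1}$ for $k>K$.

We claim that $t_K\ge rt_0$. The unvisited tiles in (6) give $t_K\ge(1-K/M)t_0$. For the other bound, let $\pi=q^{8/(M+1)}$. We show $t_k\ge\pi^kt_0$ by induction on $k\le K$.

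Give a visited tile the age $k-\ell_k(e)+1$, and an unvisited tile the age $k+(M+1)/2$. In both cases $t_{\ell_k(e)-1}\ge t_0\pi^{k-\mathrm{age}}$. If $V\le k$ tiles have been visited, their ages are distinct positive integers. The sum of all ages is then at least
$$\frac{V(V+1)}2+(M-V)\Big(V+\frac{M+1}2\Big)\ge\frac{M(M+1)}2.$$
Jensen's inequality in (6) gives $t_k\ge q^4\pi^{k-(M+1)/2}t_0=\pi^kt_0$, which proves the claim.

**Step 2: revealing $A$.** For each tile, maintain orthonormal right directions spanning $X_e$ and orthonormal left directions spanning $Y_e$. To *add* a vector means to append its normalized component orthogonal to the current span. If that component is zero, append any new direction. Right vectors are always added to all tiles of a column group.

Let $W_e=P_{Y_e}^\perp A_eP_{X_e}^\perp$. The history determines $A_e-W_e$. Given the history, the $W_e$ are independent Gaussian matrices on these orthogonal complements. This follows by induction, since for a new right direction $x$ the parts $W_ex$ and $W_e(I-xx^\top)$ are independent, and likewise on the left.

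Complete $W_ex$ with an independent Gaussian on $Y_e$. We can then write $W_ex=n^{-1/2}P_{Y_e}^\perp g$, where $g\sim N(0,\frac nDI)$ on row group $i$ is fresh. Similarly, a new left direction $y$ gives $W_e^\top y=m^{-1/2}P_{X_e}^\perp h$, where $h\sim N(0,\frac mDI)$ on column group $j$ is fresh.

**Step 3: auxiliary vectors.** Write the part of $b$ in row group $i$ as $v_{0,i}=n^{-1/2}g_{0,i}$. Simulate round $k$ in this order.

1. Add the blocks of the method's vectors $x$ on the right.
2. For each active $e=(i,j)$, add $u_{k,e}=\sum_{l=\ell_{k-1}(e)}^{k-1}v_{l,i}$ on the left. This produces a direction $y_{k,e}$ and a Gaussian $h_{k,e}$. Then add the method's vectors $y$, restricted to the row group of $e_k$.
3. For each $j$, add $w_{k,j}=qm^{-1/2}\sum_i\sigma_{k,(i,j)}h_{k,(i,j)}$ on the right. This produces a direction $x_{k,j}$ and Gaussians $g_{k,(i,j)}$. Set $v_{k,i}=-qn^{-1/2}\sum_j\rho_{k,j}g_{k,(i,j)}$.

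Terms of inactive tiles are omitted. As combinations of Gaussians, $u_{k,e}$ and $w_{k,j}$ have coefficient norms $\sigma_{k,e}$ and $\rho_{k,j}$. Both $v_k=\sum_iv_{k,i}$ and $qw_k=q\sum_jw_{k,j}$ have coefficient norm $\sqrt{\omega_k}$.

**Step 4: concentration.** At most $J=5MpN$ Gaussians are drawn, and we take $D>MJ$. Fix $\eta\le1/2$ and put $\delta=\eta/(2J)$. Gaussian and $\chi^2$ tail bounds show that the following holds except with probability $8J^2e^{-D\delta^2/(8M)}$. Every Gaussian has squared norm within $\delta$ of $1$. Its inner product is at most $\delta$ in absolute value with every earlier direction, with every earlier normalized Gaussian, and with $\hat x/\|\hat x\|$ if it is drawn after round $K$. On this event:

- (a) The Gram matrices of the $g$'s and of the $h$'s are within $\eta$ of $I$ in operator norm.
- (b) A combination of Gaussians with coefficient norm $\sigma$ has projection at most $\eta\sigma$ on the span of any orthonormal directions that precede all of them.
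- (c) With $C_e=\sum gx^\top$ and $B_e=\sum hy^\top$, summed over the directions of tile $e$, the final $W_e$ satisfies
$$\|A_e-n^{-1/2}C_e-m^{-1/2}B_e^\top-W_e\|\le\eta.$$

For (c), telescope Step 2. Dropping the projections changes each of the two sums by at most $J\delta$ in Frobenius norm.

By the order in Step 3, the Gaussians in $u_{k,e}$ were drawn after all earlier left directions of $e$. Those in $w_{k,j}$ were drawn after all earlier right directions. So (a) and (b) give
$$\|u_{k,e}-\sigma_{k,e}y_{k,e}\|\le3\eta\sigma_{k,e},\qquad \|w_{k,j}-\rho_{k,j}x_{k,j}\|\le3\eta\rho_{k,j}.\tag{7}$$

**Step 5: identifying $x^*$.** Put $w=\sum_{k=1}^Nw_k$ and $v=\sum_{k=0}^{N-1}v_k$, with parts $w^j$ and $v^i$. All tiles are active in round $N$, so $v^i=\sum_ku_{k,e}$ for each $e=(i,j)$. In particular $W_ew=0$ and $W_e^\top v=0$.

Let $\beta=\eta\sqrt{NZ}$. The coefficient norms of $v$ and $w$ are at most $\sqrt Z$, and $\|B_e\|,\|C_e\|\le2$. By (a) and (7), the following hold up to errors of norm $O(\beta)$:
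$$C_ew^j\approx\sum_{k=1}^N\rho_{k,j}g_{k,e},\qquad B_e^\top w^j\approx\frac q{\sqrt m}\sum_k\sigma_{k,e}y_{k,e}\approx\frac q{\sqrt m}v^i,$$
$$B_ev^i\approx\sum_k\sigma_{k,e}h_{k,e},\qquad C_e^\top v^i\approx-\frac q{\sqrt n}\sum_{k=1}^{N-1}\rho_{k,j}x_{k,j}\approx-\frac q{\sqrt n}(w^j-w_{N,j}).$$
Insert these in (c) and sum over tiles:
$$Aw=(b-v_N)/q-sv+O(M\beta),\qquad A^\top v=sw+qw_N+O(M\beta).$$
Therefore
$$(A^\top A+s^2I)(qw-x^*)=-A^\top\big(v_N+O(M\beta)\big)-qs\big(qw_N+O(M\beta)\big).$$
We have $\|(A^\top A+s^2I)^{-1}A^\top\|\le1/s$ and $\omega_N\le t_{N-1}\le q^{4(N-K)}Z$. It follows that
$$\|qw-x^*\|=O(\kappa)\sqrt{t_0},\qquad \kappa:=\frac{M\eta\sqrt N+q^{2(N-K)}}{q(1-q^2)}.$$

**Step 6: the unseen part.** Let $z=qw$, $\zeta=q\sum_{k>K}w_k$ and $t=\sqrt{t_K-t_N}$. Let $\Pi$ project onto the span of $\hat x$. Step 4 gives
$$\langle z,\zeta\rangle\ge t^2-\eta t\sqrt{t_0},\quad \|z\|\le(1+\eta)\sqrt{t_0},\quad \|\zeta\|\le(1+\eta)t,\quad \|\Pi\zeta\|\le\eta t.$$
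Hence
$$\|z-\hat x\|\ge\|z-\Pi z\|\ge\frac{\langle z-\Pi z,\zeta\rangle}{\|\zeta\|}\ge t-4\eta\sqrt{t_0}.$$
With Steps 1 and 5, this yields $\|\hat x-x^*\|\ge(\sqrt r-O(\kappa))\sqrt{t_0}$ and $\|x^*\|\le(1+O(\kappa))\sqrt{t_0}$.

Choose $N$, and then $\eta$, so that $\kappa$ is a small multiple of $\xi$. Then choose $D$ to make the failure probability at most $\xi$. The quantities $N$, $1/\eta$ and $D$ are all polynomially bounded. ∎

**The work term.** Let $\nu=\Lambda_2/9$, $\lambda=\mu/\nu$ and $f_i(x)=\frac{n\nu}2\|A_ix-b_i\|^2$, where $A_i$ is row group $i$.

A standard Gaussian $a\times a'$ matrix has norm above $\sqrt a+\sqrt{a'}+u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek 2001). So, with probability at least $0.9$, we have $\|A\|\le3$ and $\|A_e\|\le\frac32(n^{-1/2}+m^{-1/2})$ for all $e$. By (3), the instance then satisfies
$$\|H_i\|\le n\Lambda_2\le L,\qquad \|H\|\le\Lambda_2\le L_F,$$
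$$\|H_iU_j\|\le\tfrac{\Lambda_2}2\big(\sqrt n+\tfrac n{\sqrt m}\big)\le S,\qquad \|U_jH_iU_j\|\le\tfrac{\Lambda_2}2\big(1+\tfrac nm\big)\le T.$$

Each query is a round with $p=1$. Apply Proposition B.1 with $K=Q$ and $\xi=\sqrt\epsilon/2$. An algorithm that solves every admissible instance succeeds here with probability at least $0.45>\xi$. This forces $r\le\frac94\epsilon\le\sqrt\epsilon$. Since $\log(1/q)\le\sqrt\lambda/2$,
$$Q\ge\max\Big\{\frac M2,\ \frac M{24}\sqrt{\Lambda_2/\mu}\,\log\frac1\epsilon\Big\}.$$

**The delay term.** Take $m$ blocks of size $D$, and let $E=m^{-1/2}[I\ \cdots\ I]$. Set $f_i(x)=\frac\nu2\|AEx-b\|^2$ for all $i$, with $\nu=L_F/9$ and $\lambda=\mu/\nu$. When $\|A\|\le3$, the global, restricted and block constants are at most $L_F$, $L_F/\sqrt m$ and $L_F/m$. The instance is therefore admissible. Its minimizer is $E^\top x^*$, and $\|\hat x-E^\top x^*\|\ge\|E\hat x-x^*\|$.

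Regard $A$ as a single tile. Each group of $\tau+1$ consecutive queries is one round with $p=\tau+1$, and the output depends on at most $Q/(\tau+1)$ rounds. The same argument gives $Q=\Omega(\tau\sqrt{L_F/\mu}\log\frac1\epsilon)$.

In both cases we need only exclude budgets below the claimed bound, so the dimension is polynomial. ∎

### C. Proofs of Theorems 4.3 and 4.4

Put $\nu=\Lambda_1/8$ and $\lambda=\mu/\nu$. We use $J$ trees of depth $k$, with $N:=J(2k+1)\le\lambda^{-1/2}$.

**Step 1: nodes and links.** A tree has one node for each word $w$ of length at most $k$ over the alphabet $[n]\times[m]$. Each nonempty word $w$ also has a *twin* $w'$. A word ending in $(i,j)$ lies in block $j$, and so does its twin. Roots lie in block $1$. The total number of nodes is $p\le NM^k$.

For $|w|<k$, define the linear forms
$$x_{(we)'}-M^{-1/2}x_w\quad\text{for each letter }e,$$
$$m^{-1/2}\sum_{j=1}^m\big(x_{w(i,j)}-x_{(w(i,j))'}\big)\quad\text{for each }i\in[n].$$
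Forms of the first kind are the rows of $B_0$. Forms of the second kind with index $i$ are the rows of $B_i$. Rows of the second kind have disjoint supports. Hence, for $i\ge1$,
$$\|B_0\|^2\le2,\qquad \|B_i\|^2=2,\qquad \|B_iU_j\|^2=\frac2m,\qquad \Big\|\sum_{i\ge1}B_i^\top B_i\Big\|=2.\tag{8}$$

Order the layers of a tree as follows: root, twins of length $1$, words of length $1$, twins of length $2$, and so on. Concatenate the trees, and let $u_0,\dots,u_{N-1}$ be the normalized indicators of the layers. For $a<J$, let $c_a$ be the root vector of tree $a+1$ minus the last layer vector of tree $a$. The $c_a$ have disjoint supports and norm $\sqrt2$.

**Step 2: the losses.** The variable is a matrix $X\in\mathbb R^{p\times D}$, with the Frobenius norm. Block $j$ consists of the rows of its nodes. Let $e_1$ be the first basis vector of $\mathbb R^D$, let $\delta=\lambda^{3/2}/100$, and let $r_a=c_a^\top Xe_1$. Define
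$$g(X)=\tfrac12\sum_{a<J}\big(|r_a|-\delta\|X\|\big)_+^2+\delta(J-1)\|X\|^2,$$
$$\phi_i(X)=\tfrac12\|B_0X\|^2+\tfrac n2\|B_iX\|^2+g(X)-u_0^\top Xe_1.$$
We call the terms of the sum *gates*. They are a scale-invariant version of the insensitive zones of Woodworth and Srebro (2016). If $J=1$, then $g=0$ and $\phi_i$ is quadratic.

Write $\bar X=X/\|X\|$ and $Y_a=\operatorname{sign}(r_a)c_ae_1^\top-\delta\bar X$. Gate $a$ has gradient $(|r_a|-\delta\|X\|)_+Y_a$, which is Lipschitz. Where the gate is positive, its Hessian is
$$Y_a\otimes Y_a-\delta\,\frac{|r_a|-\delta\|X\|}{\|X\|}\,(I-\bar X\otimes\bar X).$$
The second term has norm at most $\sqrt2\delta$, so $g$ is convex. Its smoothness is at most $(\sqrt2+\delta\sqrt J)^2+2\delta J\le4$. The gradient formula also gives
$$\Big\|\nabla g(X)-\sum_ar_ac_ae_1^\top\Big\|\le5\delta(J-1)\|X\|\le\frac\lambda{20}\|X\|.\tag{9}$$

Let $O$ act on each block by an independent Haar orthogonal map $O_j$. The instance is $f_i(x)=\nu\phi_i(O^\top x)$ with $R=\frac\mu2\|x\|^2$, in dimension $pD$. By (8) and (3), its constants are at most
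$$\nu(6+2n/m)\le T,\qquad \nu(6+2n/\sqrt m)\le S,\qquad \nu(6+2n)\le L,\qquad 8\nu\le L_F.$$

**Step 3: the minimizer.** First replace $g$ by $\frac12\sum_ar_a^2$. The Hessian of the objective then preserves the space of matrices $\sum_ls_lu_le_1^\top$, which contains the linear term. On this space the objective, divided by $\nu$, is
$$\tfrac12\sum_{l=0}^{N-2}(s_{l+1}-s_l)^2+\tfrac\lambda2\sum_{l=0}^{N-1}s_l^2-s_0.$$
Its minimizer $X^\circ=x^\circ e_1^\top$ has $s_l\propto\cosh(\omega(N-l-\frac12))$, where $2\cosh\omega-2=\lambda$. Since $\omega N\le\sqrt\lambda N\le1$, every layer carries at least a fraction $0.4/N$ of $\|x^\circ\|^2$, spread evenly over its nodes.

By (9) and strong convexity, the true minimizer satisfies $\|X^*-X^\circ\|\le\|X^\circ\|/20$. If $J=1$, then $X^*=X^\circ$.

**Step 4: revealing the rotation.** Fix the algorithm's random bits. For each block, maintain the subspace $Z_j$ on which $O_j$ has been revealed. By Haar invariance, given the history, $O_j$ is a uniformly random isometry from $Z_j^\perp$ onto $(O_jZ_j)^\perp$.

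Draw independent standard Gaussian matrices $\Gamma_1,\dots,\Gamma_{Q+1}\in\mathbb R^{p\times D}$ in advance. Suppose that query point $t$ has a component orthogonal to $O_jZ_j$ in block $j$. Its preimage has a uniform direction in $Z_j^\perp$. Generate that direction by projecting block $j$ of $\Gamma_t$ onto $Z_j^\perp$, and add it to $Z_j$.

Doing this for every block determines $X=O^\top x$, and hence $f_i(x)$. To answer the query $(i,j,x)$, add block $j$ of $\nabla\phi_i(X)$ to $Z_j$ and reveal $O_j$ on it. Treat the output as query point $Q+1$. Then every block of every query matrix is a linear combination of the corresponding blocks of the $\Gamma_t$ and of earlier unrotated answers.

Let $V\subset\mathbb R^D$ be the span of all rows of all $\Gamma_t$, and put $v=P_V^\perp e_1$. Then $\Gamma_tv=0$ for every $t$. Rotational invariance gives $\mathbb E\|P_Ve_1\|^2\le p(Q+1)/D$. With $D=\lceil4p(Q+1)/\eta^2\rceil$, we therefore have $\|e_1-v\|\le\eta$ with probability at least $3/4$. We work on this event.

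**Step 5: discovered nodes.** Let $Q_0=\lfloor kM/6\rfloor$. For $t<JQ_0$, write $t=(a-1)Q_0+t'$ with $0\le t'<Q_0$. Let $\mathcal D_t$ consist of:

- all nodes of trees $1,\dots,a-1$;
- the words $w$ of tree $a$ that are subsequences of the index pairs of the last $t'$ queries;
- the twins $(we)'$ for these words $w$.

Among the words of length $l\ge1$, the fraction in $\mathcal D_t$ is at most
$$\binom{t'}lM^{-l}\le\Big(\frac{3t'}{lM}\Big)^l.\tag{10}$$

Assume that $J=1$, or that $2^{-k/2}\le\delta/2$ and $\eta\le\delta/4$. We claim that if $X$ is the matrix of query $t+1$, then $Xv$ is supported on $\mathcal D_t$. The sets $\mathcal D_t$ increase. By Step 4 and induction, it suffices to show that block $j$ of $\nabla\phi_i(X)v$ is then supported on $\mathcal D_{t+1}$.

By (10), at most a fraction $2^{-k}$ of the leaves of tree $a$ lie in $\mathcal D_t$. For every gate $a'\ge a$, this gives
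$$|r_{a'}|\le|c_{a'}^\top Xv|+\sqrt2\,\eta\|X\|\le(2^{-k/2}+\sqrt2\,\eta)\|X\|\le\delta\|X\|.$$
These gates have zero gradient. The rest of $g$ and the linear term contribute only multiples of $Xv$, of $u_0$, and of $c_{a'}$ with $a'<a$. All of these are supported on $\mathcal D_t$.

A row of $B_0$ that meets $\mathcal D_t$ is supported inside it. A row $(w,i)$ of $B_i$ meets $\mathcal D_t$ only if $w\in\mathcal D_t$, because a prefix of a subsequence is a subsequence. Its only possibly new node in block $j$ is then $w(i,j)$, which belongs to $\mathcal D_{t+1}$. This proves the claim.

Apply the claim to the output $\hat X$. Since $\|v\|\le1$ and $X^\circ v=\|v\|^2x^\circ$,
$$\|\hat X-X^\circ\|\ge(1-\eta^2)\,\big\|x^\circ|_{\mathcal D_Q^c}\big\|.\tag{11}$$

**Step 6: Theorem 4.4.** Take $J=1$, $\eta=1/2$ and $Q=\lfloor kM/12\rfloor<Q_0$. The condition on $k$ ensures $2k+1\le\lambda^{-1/2}$.

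By (10), at least half of the words of each length $l\ge k/2$ are undiscovered. These lengths account for at least a quarter of the layers. So (11) gives a relative error of at least $\frac34\sqrt{0.05}>0.1\ge\sqrt\epsilon$, with probability at least $3/4$. Hence the algorithm fails to solve the instance for some $O$. The dimension is $pD=(2M)^{O(k)}$. ∎

**Step 7: Theorem 4.3.** Take
$$k=\lceil2\log_2(2/\delta)\rceil,\qquad \eta=\delta/4,\qquad J=\lfloor\lambda^{-1/2}/(2k+1)\rfloor.$$
We may assume that $\Lambda_1/\mu$ exceeds a large absolute constant, so that $J\ge4$. Otherwise the claim follows from the $\Omega(nm)$ bound of Theorem 4.2, taken with $\tau=0$ and $\epsilon=1/100$.

If $Q<\lfloor J/2\rfloor Q_0$, at least half of the trees are disjoint from $\mathcal D_Q$. By (11) and Step 3, with probability at least $3/4$,
$$\|\hat X-X^*\|\ge\big((1-\eta^2)\sqrt{0.2}-0.05\big)\|X^\circ\|>0.3\,\|X^*\|.$$
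The algorithm therefore fails for some $O$. Thus
$$Q_{\rm conv}\ge\lfloor J/2\rfloor Q_0=\Omega\big(M\sqrt{\Lambda_1/\mu}\big).$$
Finally, $k=O(\log(2L/\mu))$ and $\log(pD)=O(k\log(2M))$, which gives the stated dimension. ∎
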